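# Steered Sequential Projections in Arbitrary Order: Exact Conditions for Convergence Without Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study underrelaxed orthogonal projections onto $m$ closed convex sets in $R^n$ which need not intersect. The sets are visited in an arbitrary order, with parameters $\sigma_k$ that tend to zero and have an infinite sum. Let $q^k$ be the vector of exponentially discounted frequencies with which the sets have been used, and let $w$ be the weight vector of the least-squares proximity function. The proximity values converge to their infimum for every family of sets if and only if $q^k\to w$. For $m\ge3$, the iterates converge to a least-squares solution for every family that has one if and only if $\sum_k\sigma_k\|q^k-w\|^2<\infty$. Neither boundedness of the iterates nor uniqueness of the solution is assumed. The convergence of values extends to sums of convex functions under a lower bound and a gradient growth condition, and to Bregman projections under additional hypotheses.

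## 1 Introduction

A *convex feasibility problem* asks for a common point of nonempty closed convex sets $Q_0,\dots,Q_{m-1}\subseteq R^n$. When the data are noisy there may be no such point, and the problem is called *inconsistent*. One then looks for a *least-squares solution*, that is, a minimizer of the *proximity function*

$$d(x):=\frac12\sum_{i=0}^{m-1}w_i\|x-P_i(x)\|^2. \tag{1}$$

Here $P_i$ is the orthogonal projection onto $Q_i$, and the weights $w_i$ are positive and sum to one. Sequential methods approach this task one set at a time:

$$x^{k+1}=x^k+\sigma_k\left(P_{i(k)}(x^k)-x^k\right). \tag{2}$$

Censor, De Pierro and Zaknoon [6] analyzed (2), together with its gradient and Bregman versions, for equal weights and the cyclic control $i(k)=k\bmod m$. Their parameters are *$m$-steering*, which means that $\sigma_k\to0$, $\sum_k\sigma_k=\infty$ and $\sigma_{mk+j}/\sigma_{mk}\to1$ for $1\le j<m$. They proved [6, Theorems 6 and 18] that the values converge to the minimum *if the iterates are bounded*, and that the iterates converge *if, in addition, the minimizer is unique*. De Pierro [10] had conjectured that the existence of a least-squares solution suffices for boundedness and convergence.

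Later work addresses parts of this picture. For cyclic incremental subgradient methods with bounded subgradients and square-summable steps that are constant within each sweep, the iterates converge whenever a minimizer exists; see Nedić and Bertsekas [14] and the survey [4]. Baillon, Combettes and Cominetti [1] confirmed the limit-cycle form of De Pierro's conjecture under additional conditions. Cominetti, Roshchina and Williamson [8] disproved it with three compact sets in $R^3$, and observed that parameters adapted to those sets make (2) oscillate. For affine sets in $R^n$, boundedness holds in any order. Bauschke and Tung [2] and Reem and Censor [15] extend this fact, and [15] gives unbounded orbits for general sets under controls that are not almost cyclic.

Can the two hypotheses of [6] be removed? For which parameters, and for which orders of the sets? For orthogonal projections in $R^n$ we answer both questions completely, as far as guarantees for all families of sets are concerned. Let $0<\sigma_k<1$, $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$, and let the control be arbitrary. Writing $e^i$ for the unit vectors of $R^m$, define the *running weights*

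$$q^0:=w,\qquad q^{k+1}:=(1-\sigma_k)q^k+\sigma_ke^{i(k)}. \tag{3}$$

They do not depend on the sets. We prove the following.

* The values $d(x^k)$ tend to $\inf d$ for every family and every $x^0$ if and only if $q^k\to w$ (Theorem 11). This condition holds in the setting of [6], so the boundedness hypothesis of [6, Theorem 18] can be deleted.
* For $m\ge3$, the iterates converge to a least-squares solution, for every family that has one and every $x^0$, if and only if $\sum_k\sigma_k\|q^k-w\|^2<\infty$. If $q^k\to w$ but the series diverges, then in $R^3$ there are both a solvable problem with unbounded iterates and a family of compact sets with nonconvergent iterates. This is our main result (Theorem 12). For $m=2$ the condition $q^k\to w$ is enough.

The criterion involves the order and the parameters jointly. For instance, there are $m$-steering parameters $\sigma_k\sim1/k$ for which the cyclic order fails, while another order succeeds for every solvable problem.

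Several ingredients have precedents. The condition $q^k\to w$ is the weighted-average form, due to Wang, Chong and Kulkarni [17], of the Kushner–Clark noise condition [11]. Adding a correction term to a Lyapunov function is standard in stochastic approximation [12]. Comparing the iterates with a shifted solution is an idea used for reshuffling by Mishchenko, Khaled and Richtárik [13]. Using earlier iterates as comparison points is a device of Shamir and Zhang [16]. Beretta, Cesari, Colomboni and Paudice [3] showed that finite dimension improves last-iterate bounds for the subgradient method, and our Proposition 7 is in the spirit of the theory of self-contracted curves [9]. Our counterexamples follow [8] in using parallel lines or segments and one further convex set.

Section 2 treats the gradient method without boundedness, and Section 3 applies it to Bregman projections. Section 4 contains the exact conditions for the orthogonal case. Section 5 gives a partial result for entropy projections.

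## 2 The Steered Gradient Method with Arbitrary Control

Throughout, $m\ge2$ and $w$ are fixed. The letter $K$ denotes positive constants, independent of $k$, which may change from line to line. We put $\rho^k:=q^k-w$, so that

$$\rho^{k+1}=(1-\sigma_k)\rho^k+\sigma_k(e^{i(k)}-w),\qquad\|\rho^{k+1}-\rho^k\|\le2\sigma_k. \tag{4}$$

**Definition 1** *A **schedule** consists of indices $i(k)\in\{0,\dots,m-1\}$ and numbers $\sigma_k\in(0,1)$ with $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$. It is **balanced** if $\rho^k\to0$, and **square balanced** if $\sum_k\sigma_k\|\rho^k\|^2<\infty$.*

Any $m$-steering sequence satisfies $\sigma_k<1$ after finitely many sweeps, which may be discarded.

**Proposition 2** *(a) The cyclic control with $m$-steering parameters is balanced for equal weights.*

*(b) A square balanced schedule is balanced and satisfies $\sum_k\sigma_k^3<\infty$.*

**Proof.** (a) Let $\beta_k:=1-\prod_{j=0}^{m-1}(1-\sigma_{mk+j})$. Then $\beta_k=m\sigma_{mk}(1+o(1))$ and $\sum_k\beta_k=\infty$. Since $\sum_j(e^j-w)=0$, applying (4) $m$ times gives $\rho^{m(k+1)}=(1-\beta_k)\rho^{mk}+o(\beta_k)$. Hence $\rho^{mk}\to0$, and $\rho^k\to0$ by (4).

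(b) By (4) and the convexity of $t^3$ on $[0,\infty)$,

$$\|\rho^{k+1}\|^3\ge\|\rho^k\|^3-6\sigma_k\|\rho^k\|^2.$$

Thus $\|\rho^k\|^3+6\sum_{l<k}\sigma_l\|\rho^l\|^2$ is nondecreasing and bounded, so $\|\rho^k\|$ converges. Its limit is zero because $\sum_k\sigma_k=\infty$.

Let $c:=\frac13\min_i\|e^i-w\|>0$. If $\|\rho^k\|\le c\sigma_k$, then $\|\rho^{k+1}\|\ge2c\sigma_k$ by (4). Otherwise $c^3\sigma_k^3\le c\sigma_k\|\rho^k\|^2$. In either case

$$c^3\sigma_k^3\le\|\rho^{k+1}\|^3-\|\rho^k\|^3+(6+c)\sigma_k\|\rho^k\|^2,$$

and we sum over $k$. ■

Let $S\subseteq R^n$ be open and convex, and let $g_i:S\to R$ be convex and differentiable. Put $g:=\sum_iw_ig_i$ and $\mu:=\inf_Sg$.

**Algorithm 3 (The steered gradient method).**

**Initialization:** Choose $x^0\in S$.

**Iterative Step:** Set $x^{k+1}=x^k-\sigma_k\nabla g_{i(k)}(x^k)$.

**Control Sequence and Steering Parameters:** The sequences $\{i(k)\}$ and $\{\sigma_k\}$ form a schedule.

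**Theorem 4** *Let the schedule be balanced, and let the iterates of Algorithm 3 lie in $S$. Assume that $\inf_kg_i(x^k)>-\infty$ for every $i$, and that for some $C>0$ and $\theta\in\{1/2,1\}$,*

$$\|\nabla g_i(x^k)\|\le C\left(1+|g(x^k)|\right)^\theta\quad\text{for all }i\text{ and }k. \tag{5}$$

*(a) Either $g(x^k)\to\mu$ or $g(x^k)\to+\infty$.*

*(b) If $\theta=1/2$, then $g(x^k)\to\mu$.*

*(c) If $g(x^k)\to\mu$ and the set $Z$ of minimizers of $g$ is nonempty and compact, then $\operatorname{dist}(x^k,Z)\to0$.*

When $S=R^n$, every bounded sequence satisfies the hypotheses with $\theta=1/2$, so the theorem contains [6, Theorem 6]. They also hold for all sequences, bounded or not, if each $g_i$ is bounded below and has an $L$-Lipschitz gradient on $R^n$, since then $\|\nabla g_i\|^2\le2L(g_i-\inf g_i)$.

The proof rests on three propositions. After adding constants to the $g_i$ and changing $C$, we may assume that $g_i(x^k)\ge0$. Put $G_k:=1+g(x^k)$. Convexity and (5) give

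$$|g_i(x^k)-g_i(x^l)|\le C\max\{G_k,G_l\}^\theta\|x^k-x^l\|, \tag{6}$$

and the same bound holds for $g$.

**Proposition 5** *For any vectors $\gamma^k\in R^m$, with $\Gamma_k:=\langle\rho^k,\gamma^k\rangle$,*

$$\sigma_k\gamma^k_{i(k)}=\sigma_k\langle w,\gamma^k\rangle+\Gamma_{k+1}-(1-\sigma_k)\Gamma_k-\langle\rho^{k+1},\gamma^{k+1}-\gamma^k\rangle. \tag{7}$$

*If $y\in S$ and $\gamma_i^k:=g_i(x^k)-g_i(y)$, then $V_k:=\frac12\|x^k-y\|^2+\Gamma_k$ satisfies*

$$V_{k+1}\le V_k-\sigma_k\left(g(x^k)-g(y)\right)-\sigma_k\Gamma_k+\langle\rho^{k+1},\gamma^{k+1}-\gamma^k\rangle+\tfrac12\sigma_k^2\|\nabla g_{i(k)}(x^k)\|^2. \tag{8}$$

**Proof.** Taking the inner product of (4) with $\gamma^k$ gives (7). By convexity,

$$\tfrac12\|x^{k+1}-y\|^2\le\tfrac12\|x^k-y\|^2-\sigma_k\gamma^k_{i(k)}+\tfrac12\sigma_k^2\|\nabla g_{i(k)}(x^k)\|^2.$$

Substituting (7) gives (8). ■

**Proposition 6** *Under the assumptions of Theorem 4, for every $M>0$ there are numbers $\varepsilon_s\to0$ with the following property. If $s\le a\le b$, if $g(x^k)\le M$ for $a\le k\le b$, and if $y\in S$ satisfies $\max_i|g_i(y)|\le M$, then*

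$$\|x^b-y\|^2\le\|x^a-y\|^2+\varepsilon_s-2\sum_{k=a}^{b-1}\sigma_k\left(g(x^k)-g(y)-\varepsilon_s\right).$$

**Proof.** In this proof $K$ depends only on $M$, $C$ and $w$. For $a\le k\le b$ we have $\|\gamma^k\|\le K$ and $\|\nabla g_i(x^k)\|\le K$. For $a\le k<b$, (6) gives $\|\gamma^{k+1}-\gamma^k\|\le K\sigma_k$.

Let $\kappa_s:=\sup_{k\ge s}(\|\rho^k\|+\sigma_k)$, which tends to zero. The last three terms of (8) total at most $K\kappa_s\sigma_k$, and $|\Gamma_a|+|\Gamma_b|\le K\kappa_s$. Sum (8) and take $\varepsilon_s:=2K\kappa_s$. ■

The next proposition takes the place of compactness of the iterates.

**Proposition 7** *For every $n$ there is an $N$ such that no points $y^0,\dots,y^{N-1}\in R^n$ and number $\delta>0$ satisfy both $\|y^a-y^b\|\ge\delta$ for $a\ne b$ and*

$$\|y^c-y^a\|^2\le\|y^b-y^a\|^2+\delta^2/10\quad\text{for }a<b<c. \tag{9}$$

**Proof.** Cover the unit sphere by $J$ sets within each of which all inner products are at least $0.99$, and let $N:=2J+2$. Suppose that such points exist, and translate them so that $y^{N-1}=0$. Three of the others, with indices $a<b<c$, have directions in the same set of the cover. Their norms $r_a,r_b,r_c$ are at least $\delta$.

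For the triple $(a,b,N-1)$, (9) gives $1.98\,r_ar_b\le2\langle y^a,y^b\rangle\le1.1\,r_b^2$. Hence $r_b\ge1.8\,r_a$, and likewise $r_c\ge1.8\,r_b$. It follows that

$$\|y^c-y^a\|\ge r_c-r_a>1.2\,r_b,\qquad\|y^b-y^a\|^2\le r_b^2+r_a^2-1.98\,r_ar_b\le r_b^2.$$

Now (9) for $(a,b,c)$ yields $1.44\,r_b^2<1.1\,r_b^2$, which is false. ■

**Proof of Theorem 4.** (a) We may take $\theta=1$. Suppose that

$$\liminf_kg(x^k)<\alpha<\beta<\limsup_kg(x^k).$$

By (6), $|G_{k+1}-G_k|\le C^2\sigma_kG_k\max\{G_k,G_{k+1}\}$. If $k$ is large and $g(x^k)\le\beta$, this gives first $G_{k+1}\le2G_k$ and then $|G_{k+1}-G_k|\le2C^2(1+\beta)^2\sigma_k$.

Take $N$ from Proposition 7, and put

$$h:=\frac{\beta-\alpha}{N},\qquad\delta:=\frac{h}{2C(1+\beta)},\qquad M:=\frac{\beta}{\min_iw_i}.$$

Choose $s$ with $g(x^s)<\alpha$ so large that the increments just estimated are at most $h/2$ for $k\ge s$, and that $\varepsilon_s\le\min\{h/2,\delta^2/10\}$. Let $T$ be the first index after $s$ with $g(x^T)>\beta$.

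For $0\le j<N$, let $k_j$ be the last index in $[s,T]$ with $g(x^{k_j})\le\alpha+jh$, and let $y^j:=x^{k_j}$. Then $k_0\le\dots\le k_{N-1}<T$, and $g(x^k)>\alpha+jh-h/2$ for $k_j\le k\le T$. Consequently, for $a<b$,

$$g(x^k)-g(y^a)>h/2\quad\text{whenever }k_b\le k\le T.$$

Taking $k=k_b$ and using (6), we get $\|y^a-y^b\|\ge\delta$. For $a<b<c$, Proposition 6 on $[k_b,k_c]$ with $y=y^a$ gives (9). This contradicts Proposition 7.

Thus $g(x^k)$ has a limit $\ell\in[\mu,+\infty]$. If $\mu<\ell<\infty$, choose $y\in S$ with $g(y)<\ell$. Proposition 6, with $M$ large, $a=s$ large and $b\to\infty$, then forces $\|x^b-y\|^2\to-\infty$. This proves (a).

(b) Suppose that $G_k\to\infty$, and fix $y\in S$. By (6),

$$|g_i(x^{k+1})-g_i(x^k)|\le C^2\sigma_k\max\{G_k,G_{k+1}\}.$$

Hence $G_{k+1}\le2G_k$ for large $k$, and $\|\gamma^{k+1}-\gamma^k\|=O(\sigma_kG_k)$. Also $\Gamma_k=o(G_k)$. The last three terms of (8) are therefore $o(\sigma_kG_k)$, so $V_{k+1}\le V_k-\sigma_kG_k/2$ eventually, and $V_k\to-\infty$.

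On the other hand, convexity gives $G_k\le1+g(y)+C\sqrt{G_k}\,\|x^k-y\|$, whence $G_k=O(\|x^k-y\|^2)$. Thus $V_k\ge0$ for large $k$, a contradiction.

(c) For small $\varepsilon>0$, the set $\{x\mid\operatorname{dist}(x,Z)=\varepsilon\}$ is a compact subset of $S$, on which $g$ has a minimum $\mu'>\mu$. By convexity, $g(x)\ge\mu'$ for all $x\in S$ with $\operatorname{dist}(x,Z)\ge\varepsilon$. ■

## 3 Steered Bregman Projections onto Convex Sets

Let $f$ be a Bregman function with zone $S$, twice continuously differentiable on $S$; see [7, Chapter 2] for the terminology. Its Bregman distance is

$$D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle.$$

Assume that each $Q_i$ meets $\operatorname{cl}S$. For $x\in S$, the Bregman projection $P_i^f(x)$ is the minimizer of $D_f(\cdot,x)$ over $Q_i\cap\operatorname{cl}S$. We denote the minimum by $d_i^f(x)$, and put $d^f:=\sum_iw_id_i^f$. The following formula is that of [6, Proposition 12].

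**Proposition 8** *If $d_i^f$ is convex on $S$, then it is differentiable and $\nabla d_i^f(x)=\nabla^2f(x)(x-P_i^f(x))$.*

**Proof.** The differentiable function $D_f(P_i^f(x),\cdot)$ majorizes $d_i^f$ and agrees with it at $x$. Hence every subgradient of $d_i^f$ at $x$ equals the gradient of this majorant, which is the stated vector. ■

With $g_i=d_i^f$, Algorithm 3 takes the following form.

**Algorithm 9 (The steered Bregman projection method).**

**Initialization:** Choose $x^0\in S$.

**Iterative Step:** Set $x^{k+1}=x^k+\sigma_k\nabla^2f(x^k)\big(P^f_{i(k)}(x^k)-x^k\big)$.

**Control Sequence and Steering Parameters:** The sequences $\{i(k)\}$ and $\{\sigma_k\}$ form a schedule.

**Theorem 10** *Suppose that the functions $d_i^f$ are convex, and that the eigenvalues of $\nabla^2f$ on $S$ lie in an interval $[a,b]\subset(0,\infty)$. If the schedule is balanced and the iterates of Algorithm 9 lie in $S$, then $d^f(x^k)\to\inf_Sd^f$. If $d^f$ has a unique minimizer, the iterates converge to it.*

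**Proof.** We have $d_i^f(x)\ge\frac a2\|x-P_i^f(x)\|^2\ge0$. By Proposition 8, $\|\nabla d_i^f\|^2\le2b^2d^f/(aw_i)$. Apply Theorem 4 with $\theta=1/2$. ■

## 4 The Orthogonal Case

For $f(x)=\frac12\|x\|^2$ and $S=R^n$, Algorithm 9 is the iteration (2) and $d^f$ is the function (1). A *family* will mean $m$ nonempty closed convex sets in some $R^n$. We call it *solvable* if $d$ attains its minimum.

**Theorem 11** *A schedule is balanced if and only if $d(x^k)\to\inf d$ for every family and every initial point of (2). In that case the iterates converge to the minimizer of $d$ whenever it exists and is unique.*

**Proof.** Theorem 10 applies to every balanced schedule. Conversely, take $Q_i=\{e^i\}\subset R^m$ and $x^0=w$. Then $x^k=q^k$ and $d(x^k)-\inf d=\frac12\|\rho^k\|^2$. ■

We now state the main result.

**Theorem 12** *Let $m\ge3$. For any schedule the following are equivalent.*

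*(a) The schedule is square balanced, that is, $\sum_k\sigma_k\|q^k-w\|^2<\infty$.*

*(b) For every solvable family and every initial point, the iterates of (2) converge to a minimizer of $d$.*

*For a balanced schedule, these are also equivalent to each of the following.*

*(c) For every solvable family in $R^3$ and every initial point, the iterates are bounded.*

*(d) For every family of compact sets in $R^3$ and every initial point, the iterates converge.*

The proof occupies four propositions, the first of which gives sufficiency.

**Proposition 13** *For a square balanced schedule and a solvable family, the iterates of (2) converge to a minimizer of $d$.*

**Proof.** Fix a minimizer $z$. Let $g_i(x):=\frac12\|x-P_i(x)\|^2$ and $v^i:=z-P_i(z)$, so that $\sum_iw_iv^i=0$. Define

$$D_i(x):=g_i(x)-g_i(z)-\langle v^i,x-z\rangle,\qquad h^i(x):=\nabla D_i(x)=x-P_i(x)-v^i.$$

Then $\Delta(x):=d(x)-d(z)=\sum_iw_iD_i(x)$. Each $D_i$ is convex with a $1$-Lipschitz gradient, and $D_i(z)=0$, $h^i(z)=0$. Therefore

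$$0\le D_i(x)\le\tfrac12\|x-z\|^2,\qquad D_i(x)\le\langle h^i(x),x-z\rangle.$$

The characterization of projections gives $a_i(x):=\langle v^i,P_i(z)-P_i(x)\rangle\ge0$. Since $x-z=h^i(x)+P_i(x)-P_i(z)$, we have

$$\langle v^i,x-z\rangle=\langle v^i,h^i(x)\rangle-a_i(x),\qquad D_i(x)=\tfrac12\|h^i(x)\|^2+a_i(x).$$

Hence, for all $x$,

$$\|h^i(x)\|\le K\sqrt{\Delta(x)},\qquad|\langle v^i,x-z\rangle|\le K\left(\sqrt{\Delta(x)}+\Delta(x)\right). \tag{10}$$

Put

$$\Delta_k:=\Delta(x^k),\qquad\tau_k:=\|\rho^k\|+\sigma_k,\qquad E_k:=\tau_k\left(\tau_k+\sqrt{\Delta_k}+\Delta_k\right).$$

By Proposition 2(b), $\tau_k\to0$ and $\sum_k\sigma_k\tau_k^2<\infty$.

Let $r^k:=\sum_i\rho_i^kv^i$ and $u^k:=x^k+r^k$. By (4), $r^{k+1}=(1-\sigma_k)r^k+\sigma_kv^{i(k)}$. Writing $h:=h^{i(k)}(x^k)$, we obtain $u^{k+1}=u^k-\sigma_k(h+r^k)$. Thus, by (10) and $\|r^k\|\le K\tau_k$,

$$\begin{aligned}\tfrac12\|u^{k+1}-z\|^2-\tfrac12\|u^k-z\|^2&=-\sigma_k\langle h+r^k,\,x^k-z+r^k\rangle+\tfrac12\sigma_k^2\|h+r^k\|^2\\&\le-\sigma_kD_{i(k)}(x^k)+K\sigma_kE_k.\end{aligned} \tag{11}$$

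We apply (7) with $\gamma_i^k:=D_i(x^k)$. Here $|\Gamma_k|\le K\tau_k\Delta_k$ and $\|\rho^{k+1}\|\le2\tau_k$. Since $\|x^{k+1}-x^k\|\le K\sigma_k(1+\sqrt{\Delta_k})$,

$$|\gamma_i^{k+1}-\gamma_i^k|\le\|h^i(x^k)\|\,\|x^{k+1}-x^k\|+\tfrac12\|x^{k+1}-x^k\|^2\le K\sigma_k\left(\tau_k+\sqrt{\Delta_k}+\Delta_k\right).$$

Let $W_k:=\frac12\|u^k-z\|^2+\Gamma_k$. Then (7) and (11) give

$$W_{k+1}\le W_k-\sigma_k\Delta_k+K\sigma_kE_k.$$

We have $K\tau_k\sqrt{\Delta_k}\le\Delta_k/4+K^2\tau_k^2$, and $K\tau_k\Delta_k\le\Delta_k/4$ for large $k$. So eventually $W_{k+1}\le W_k+K\sigma_k\tau_k^2$, and the last term is summable. Moreover,

$$W_k=\tfrac12\|x^k-z\|^2+o\left(1+\|x^k-z\|^2\right).$$

Thus $W_k$ is bounded below and converges. It follows that $\{x^k\}$ is bounded and that $\|x^k-z\|$ converges.

This holds for every minimizer $z$. By Theorem 11 any cluster point of $\{x^k\}$ is a minimizer. Taking it as $z$ completes the proof. ■

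We turn to necessity. In Propositions 14–16, **$m\ge3$ and the schedule is balanced but not square balanced.** The first step shows that a nonsummable imbalance between two sets is present at the moments when a third set is used.

**Proposition 14** *There are distinct indices $i,j,l$ such that*

$$\sum_{k:\,i(k)=i}\sigma_k\left(\frac{q_j^k}{w_j}-\frac{q_l^k}{w_l}\right)^2=\infty.$$

**Proof.** Let $b^k$ and $\hat e^i$ be the orthogonal projections of $(q_j^k/w_j)_j$ and $e^i$ onto $X:=\{b\in R^m\mid\sum_jb_j=0\}$. The vector $b^k$ is the image of $\rho^k\in X$ under a fixed linear map that is injective on $X$. Hence $b^k\to0$ and $\sum_k\sigma_k\|b^k\|^2=\infty$. By (3),

$$b^{k+1}=(1-\sigma_k)b^k+(\sigma_k/w_i)\hat e^i,\qquad i=i(k).$$

For $b\in X$ define

$$\Phi(b):=\sum_jb_j^3,\qquad T_i(b):=\sum_{j<l,\ j,l\ne i}(b_j-b_l)^2=(m-1)\|b\|^2-mb_i^2.$$

Then

$$\langle\nabla\Phi(b),\hat e^i\rangle=3\left(b_i^2-\frac{\|b\|^2}{m}\right)=\frac3m\left((m-2)\|b\|^2-T_i(b)\right).$$

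The function $T_i$ is constant in the direction $\hat e^i$. Also $\int_0^s\|b+t\hat e^i\|^2dt\ge s\|b\|^2/4$ for $s\ge0$, by completing the square. Integrating along the segment from $(1-\sigma_k)b^k$ to $b^{k+1}$, we find

$$\Phi(b^{k+1})\ge(1-\sigma_k)^3\Phi(b^k)+\frac{3\sigma_k(1-\sigma_k)^2}{mw_i}\left(\frac{m-2}{4}\|b^k\|^2-T_i(b^k)\right).$$

The first term on the right is at least $\Phi(b^k)-3\sigma_k\|b^k\|^3$. Since $m\ge3$ and $b^k\to0$, there is a $c>0$ such that, for large $k$,

$$\Phi(b^{k+1})-\Phi(b^k)\ge c\,\sigma_k\|b^k\|^2-K\sigma_kT_{i(k)}(b^k).$$

The numbers $\Phi(b^k)$ are bounded, so $\sum_k\sigma_kT_{i(k)}(b^k)=\infty$. This series is a finite sum of series of the stated form. ■

Renumber the sets so that $(i,j,l)=(0,1,2)$. Let $p_1:=1/w_1$, $p_2:=-1/w_2$, and $p_s:=0$ for all other $s$. Then $\sum_sw_sp_s=0$, and $\theta_k:=\sum_sp_sq_s^k$ satisfies

$$\theta_{k+1}=(1-\sigma_k)\theta_k+\sigma_kp_{i(k)},\qquad\sum_{k:\,i(k)=0}\sigma_k\theta_k^2=\infty. \tag{12}$$

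Write points of $R^3$ as $(\xi,\eta,\zeta)$ and iterates as $x^k=(\xi_k,\eta_k,\zeta_k)$. For $s\ge1$ and $\lambda>0$ define

$$L_s:=\{(p_s,-1)\}\times R,\qquad\mathcal C_\lambda:=\{(\xi,\eta,\zeta)\mid\eta\ge0,\ \zeta\ge0,\ \xi^2\le2\lambda\eta\zeta\}.$$

The rotated Lorentz cone $\mathcal C_1$ is self-dual. Rescaling $\xi$ shows that the dual cone of $\mathcal C_\lambda$ is $\mathcal C_{1/\lambda}$.

All families used below satisfy $Q_0\subseteq\{\eta\ge0\}$ and $Q_s\subseteq L_s$, and also $(0,0,1)\in Q_0$ and $(p_s,-1,1)\in Q_s$, for $s\ge1$. For any such family,

$$d(\xi,\eta,\zeta)\ge\frac{w_0}2\min\{\eta,0\}^2+\frac12\sum_{s\ge1}w_s\left((\xi-p_s)^2+(\eta+1)^2\right).$$

The right-hand side is strongly convex in $(\xi,\eta)$, with minimizer $(0,\eta^*)$, where $\eta^*:=w_0-1<0$. Equality holds at $(0,\eta^*,1)$. So the family is solvable, and Theorem 11 gives

$$(\xi_k,\eta_k)\to(0,\eta^*). \tag{13}$$

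We shall also use the following estimate. If $a^{k+1}=(1-\sigma_k)a^k+\sigma_ky^k$ for $k\ge N$, then convexity of the squared norm and summation give

$$\sum_{k\ge N}\sigma_k\|a^k\|^2\le\|a^N\|^2+\sum_{k\ge N}\sigma_k\|y^k\|^2. \tag{14}$$

**Proposition 15** *Let $\lambda>0$. Suppose that $\{x^k\}$ satisfies (2) for all large $k$, with $Q_0=\mathcal C_\lambda$ and $Q_s=L_s$ for $s\ge1$, and that $\limsup_k\eta_k<0$. Then $\{x^k\}$ is unbounded.*

**Proof.** Suppose that (2) holds and that $\|x^k\|\le M$ and $\eta_k\le-c<0$, for all $k\ge N$. Consider such a $k$ with $i(k)=0$. Moreau's decomposition (see [5]) gives

$$x^k=u-v,\qquad u=P_0(x^k)\in\mathcal C_\lambda,\qquad v\in\mathcal C_{1/\lambda},\qquad\langle u,v\rangle=0.$$

In particular $\|u\|,\|v\|\le M$. Write $u=(u_1,u_2,u_3)$ and $v=(v_1,v_2,v_3)$. Then $v_2=u_2-\eta_k\ge c$, and

$$-u_1v_1=u_2v_2+u_3v_3\ge cu_2\ge0.$$

Consequently $|\xi_k|=|u_1|+|v_1|$ and

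$$u_1^2\le2\lambda u_2u_3\le(2\lambda M/c)|u_1||v_1|.$$

Hence $|\xi_k|\le(1+2\lambda M/c)|v_1|$. Since $v\in\mathcal C_{1/\lambda}$, we get $v_3\ge\lambda v_1^2/(2M)\ge\kappa\xi_k^2$, with $\kappa>0$ independent of $k$. Thus

$$\zeta_{k+1}-\zeta_k=\sigma_kv_3\ge\kappa\sigma_k\xi_k^2.$$

Steps with $i(k)\ne0$ leave $\zeta_k$ unchanged. Boundedness therefore implies $\sum_{i(k)=0}\sigma_k\xi_k^2<\infty$.

By (2) and (12),

$$\xi_{k+1}-\theta_{k+1}=(1-\sigma_k)(\xi_k-\theta_k)+\sigma_ky_k,$$

where $y_k=0$ if $i(k)\ne0$, and $|y_k|=|u_1|\le|\xi_k|$ if $i(k)=0$. By (14), $\sum_k\sigma_k(\xi_k-\theta_k)^2<\infty$. It follows that $\sum_{i(k)=0}\sigma_k\theta_k^2<\infty$, contrary to (12). ■

**Proposition 16** *There is a family of compact sets in $R^3$ for which the iterates starting at $(0,0,3/2)$ do not converge.*

**Proof.** Put $Q_s:=\{(p_s,-1)\}\times[1,2]$ for $s\ge1$, and

$$\Lambda:=\{(0,0)\}\times[1,2],\qquad H:=R\times[0,\infty)\times[1,2].$$

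The compact convex sets $Q$ with $\Lambda\subseteq Q\subseteq H$ form a complete space $\mathcal K$ in the Hausdorff metric. For every choice $Q_0=Q\in\mathcal K$, the iterates satisfy $\zeta_k\in[1,2]$ and (13).

The projection of a point onto $Q$ is jointly continuous in the point and in $Q$, so each $x^k$ depends continuously on $Q$. Hence the sets

$$U_N^+:=\{Q\mid\zeta_k>5/3\text{ for some }k\ge N\},\qquad U_N^-:=\{Q\mid\zeta_k<4/3\text{ for some }k\ge N\}$$

are open in $\mathcal K$. We show that they are dense.

Let $Q\in\mathcal K$ and $\varepsilon>0$, and let $B$ be the closed unit ball. Choose $\lambda$ so large that $Q+(0,\varepsilon,0)\subseteq\mathcal C_\lambda$, and put

$$Q':=(Q+\varepsilon B)\cap H\cap\mathcal C_\lambda.$$

Then $Q'\in\mathcal K$ and $Q+(0,\varepsilon,0)\subseteq Q'\subseteq Q+\varepsilon B$. So $Q'$ is within distance $\varepsilon$ of $Q$.

Suppose that the iterates for $Q_0=Q'$ satisfy $\zeta_k\le5/3$ for all $k\ge N$. Let $\pi^k$ be the projection of $x^k$ onto $\mathcal C_\lambda$. The point $(0,\eta^*,\zeta_k)$ projects onto $\mathcal C_\lambda$ at $(0,0,\zeta_k)$. By (13) and nonexpansiveness, $\|\pi^k-(0,0,\zeta_k)\|\to0$. The third coordinate of $\pi^k$ is at least $\zeta_k\ge1$, because $\pi^k-x^k\in\mathcal C_{1/\lambda}$.

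Thus, for large $k$, we have $\pi^k\in Q'\subseteq\mathcal C_\lambda$, and $\pi^k$ is also the projection of $x^k$ onto $Q'$. The projections of $x^k$ onto $Q_s$ and onto $L_s$ coincide as well. The bounded sequence $\{x^k\}$ then contradicts Proposition 15. Hence $Q'\in U_N^+$.

The reflection $\zeta\mapsto3-\zeta$ preserves $\mathcal K$, the segments $Q_s$ and the initial point, and it interchanges $U_N^+$ and $U_N^-$. So $U_N^-$ is dense too. By Baire's theorem some $Q$ lies in all these sets, and for it $\liminf_k\zeta_k\le4/3<5/3\le\limsup_k\zeta_k$. ■

**Proof of Theorem 12.** Proposition 13 shows that (a) implies (b). Statement (b) implies (c), and it implies (d) because families of compact sets are solvable. By Theorem 11's example of singletons, (b) also forces the schedule to be balanced.

It remains to consider a schedule that is balanced but not square balanced. The family $\mathcal C_1,L_1,\dots,L_{m-1}$ is solvable, and by (13) and Proposition 15 all its iterative sequences are unbounded. Thus (c) fails, and so does (b). Proposition 16 shows that (d) fails. ■

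**Remark 17** For $m=2$, statement (b) holds exactly for the balanced schedules. Necessity follows as before. For sufficiency, let $z$ be a minimizer, so that $z=w_0P_0(z)+w_1P_1(z)$, and put $z^k:=q_0^kP_0(z)+q_1^kP_1(z)$. Then $z^k-P_i(z)$ is a nonnegative multiple of $z-P_i(z)$, so $P_i(z^k)=P_i(z)$. Hence $\{z^k\}$ itself satisfies (2), and $z^k\to z$. The steps of (2) are nonexpansive, so $\|x^k-z^k\|$ is nonincreasing and $\|x^k-z\|$ converges. We conclude as in Proposition 13.

The criterion can be evaluated for quite different kinds of control.

**Corollary 18** *Let $m\ge3$, and let $\sigma_k\in(0,1)$ satisfy $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$.*

*(a) Some control has property (b) of Theorem 12 if and only if $\sum_k\sigma_k^3<\infty$. In that case it suffices to let $i(k)$ minimize $q_i^k-w_i$.*

*(b) Let $\sigma_k=(k+2)^{-a}$ with $a\le1$, and suppose that each index $i$ is used $w_ik+O(k^\beta)$ times in the first $k$ steps. If $0\le\beta<(3a-1)/2$, then the property holds.*

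*(c) Let the indices be drawn independently with probabilities $w_i$. The property, which concerns all solvable families at once, has probability one if $\sum_k\sigma_k^2<\infty$, and probability zero otherwise.*

**Proof.** (a) Necessity follows from Theorem 12 and Proposition 2(b). For the stated choice of $i(k)$,

$$\langle\rho^k,e^{i(k)}-w\rangle=-\sum_jw_j\left(\rho_j^k-\min_l\rho_l^k\right)\le-c\|\rho^k\|,\qquad c:=\frac{\min_jw_j}{\sqrt m}.$$

The Hessian of $\|\cdot\|^3$ at $\rho$ has norm $6\|\rho\|$. Taylor's formula and (4) therefore give

$$\|\rho^{k+1}\|^3-\|\rho^k\|^3\le-3c\sigma_k\|\rho^k\|^2+12\sigma_k^2\|\rho^k\|+24\sigma_k^3\le-c\sigma_k\|\rho^k\|^2+K\sigma_k^3.$$

Summation shows that the schedule is square balanced.

(b) Since $\beta<a$, Abel summation shows that $y^k:=\sum_{l\ge k}\sigma_l(e^{i(l)}-w)$ converges and is $O(k^{\beta-a})$. Thus $\sum_k\sigma_k\|y^k\|^2<\infty$. By (4), $\rho^{k+1}+y^{k+1}=(1-\sigma_k)(\rho^k+y^k)+\sigma_ky^k$. Now apply (14).

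(c) By (4),

$$\|\rho^{k+1}\|^2-\|\rho^k\|^2=-\sigma_k(2-\sigma_k)\|\rho^k\|^2+2\sigma_k(1-\sigma_k)\langle\rho^k,e^{i(k)}-w\rangle+\sigma_k^2\|e^{i(k)}-w\|^2.$$

The middle term is a bounded martingale difference. Taking expectations gives $E\sum_k\sigma_k\|\rho^k\|^2\le2\sum_k\sigma_k^2$, which proves the first claim.

On the event that the schedule is square balanced, the conditional variances of the middle terms are summable. Their series therefore converges almost surely on that event. If the event has positive probability, summing the identity gives $\sum_k\sigma_k^2<\infty$, because $\min_i\|e^i-w\|>0$. ■

**Example 19** Take $m\ge3$, equal weights and the cyclic control. Let $\ell_k:=\log(k+3)$, let $\chi_k$ be $1$ if $m$ divides $k$ and $0$ otherwise, and put

$$\sigma_k:=\frac{1+\chi_k\ell_k^{-1/3}}{k+3}.$$

These parameters are $m$-steering and square summable, and $\sigma_{k+1}/\sigma_k\to1$. By (4),

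$$\sigma_k(\chi_k-1/m)=\rho_0^{k+1}-\rho_0^k+\sigma_k\rho_0^k.$$

Multiply by $\ell_k^{-2/3}$ and sum over $k$. The left-hand side is a convergent series, by Dirichlet's test, plus $(1-1/m)\sum_k\chi_k/((k+3)\ell_k)=\infty$. If the schedule were square balanced, the right-hand side would have bounded partial sums, by Abel summation, the Cauchy–Schwarz inequality and $\sum_k\sigma_k\ell_k^{-4/3}<\infty$.

So this schedule is balanced but not square balanced, and both (c) and (d) of Theorem 12 fail for it. With the same parameters, the control of Corollary 18(a) gives convergence for every solvable family.

## 5 The Entropy Case

Let $f(x)=\sum_jx_j\log x_j$, whose zone $S$ is the open positive orthant, and let each $Q_i$ meet $\operatorname{cl}S$. Here

$$D_f(z,x)=\sum_j\left(z_j\log(z_j/x_j)-z_j+x_j\right).$$

This function is jointly convex, so the functions $g_i:=d_i^f$ are convex; see [6, Lemma 23]. By Proposition 8,

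$$\frac{\partial g_i}{\partial x_j}(x)=1-r_j^i(x),\qquad r_j^i(x):=\frac{(P_i^f(x))_j}{x_j}\ge0.$$

Theorem 10 does not apply, but boundedness can still be dispensed with if the iterates keep away from the boundary of $S$.

**Theorem 20** *Let the schedule be balanced, and let the iterates of Algorithm 9 satisfy $x_j^k\ge\delta>0$ for all $j$ and $k$. Put $t_k:=\sum_{l\le k}\sigma_l$. If $\sigma_kt_k\to0$, or if $\{x^k\}$ has a bounded subsequence, then $d^f(x^k)\to\inf_Sd^f$.*

The condition $\sigma_kt_k\to0$ holds, for example, when $\sigma_k$ has the order of $k^{-a}$ with $1/2<a\le1$.

**Proof.** We use the notation of Section 2. For $r\ge0$ we have $r\le2+(r\log r-r+1)$. Hence

$$(P_i^f(x))_j\le2x_j+g_i(x),\qquad r_j^i(x^k)\le KG_k. \tag{15}$$

So (5) holds with $\theta=1$. By Theorem 4(a), it suffices to exclude $G_k\to\infty$.

Let $R_k:=\max_jx_j^k$. Comparing $P_i^f(x^k)$ with a fixed point of $Q_i\cap\operatorname{cl}S$ shows that $G_k\le K(1+R_k)$. This settles the case of a bounded subsequence.

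Now let $\sigma_kt_k\to0$, and suppose that $G_k\to\infty$, so that $R_k\to\infty$. By (15),

$$x_j^{k+1}\le x_j^k+K\sigma_k(1+R_k)/x_j^k.$$

The right-hand side is convex in $x_j^k\in[\delta,R_k]$. Evaluating it at the endpoints gives $R_{k+1}\le R_k+K\sigma_k$ for large $k$. Thus $G_k=O(t_k)$, and the last term of (8) is $O(\sigma_k^2G_k^2)=o(\sigma_kG_k)$.

Next, by convexity and $(1-r')(r-1)\le r+r'$ for $r,r'\ge0$,

$$g_i(x^{k+1})-g_i(x^k)\le\sigma_k\sum_j\left(1-r_j^i(x^{k+1})\right)\left(r_j^{i(k)}(x^k)-1\right)\le K\sigma_k(G_k+G_{k+1}).$$

For large $k$ this gives $G_{k+1}\le2G_k$, and so the increments of $g_i(x^k)$ are bounded above by $K\sigma_kG_k$. Since $g_i\ge0$, for large $a$ and all $b>a$,

$$\sum_{k=a}^{b-1}|g_i(x^{k+1})-g_i(x^k)|\le g_i(x^a)+K\sum_{k=a}^{b-1}\sigma_kG_k,$$

with $K$ independent of $a$ and $b$.

Fix $y\in S$, and recall that $\rho^k\to0$ and $\Gamma_k=o(G_k)$. Summing (8) from a sufficiently large fixed $a$, we obtain

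$$V_b\le K-\tfrac12\sum_{k=a}^{b-1}\sigma_kG_k\to-\infty.$$

But $\Gamma_b=o(R_b)$ and $R_b\to\infty$, so $V_b\ge0$ for large $b$. This contradiction proves the theorem. ■

The uniform lower bound $\delta$ is stronger than the zone hypothesis of [6, Theorem 26]. Theorem 20 therefore complements that result and does not contain it. We have not determined whether its conclusion holds for every balanced schedule, nor obtained an analogue of Theorem 12 for non-orthogonal projections.

## References

[1] J.-B. Baillon, P.L. Combettes and R. Cominetti, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, *Journal of Dynamics and Games*, **1** (2014), 331–346.

[2] H.H. Bauschke and T.T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544, 2026.

[3] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980, 2026.

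[4] D.P. Bertsekas, Incremental gradient, subgradient, and proximal methods for convex optimization: a survey, arXiv:1507.01030, 2015.

[5] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] Y. Censor, A.R. De Pierro and M. Zaknoon, Steered sequential projections for the inconsistent convex feasibility problem, *Nonlinear Analysis*, **59** (2004), 385–405.

[7] Y. Censor and S.A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, 1997.

[8] R. Cominetti, V. Roshchina and A. Williamson, A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, arXiv:1801.03216, 2018.

[9] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis*, **25** (2015), 1211–1239.

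[10] A.R. De Pierro, From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 187–201, Elsevier, 2001.

[11] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[12] H.J. Kushner and G.G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[13] K. Mishchenko, A. Khaled and P. Richtárik, Random reshuffling: simple analysis with vast improvements, *Advances in Neural Information Processing Systems*, **33** (2020).

[14] A. Nedić and D.P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, *SIAM Journal on Optimization*, **12** (2001), 109–138.

[15] D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797, 2026.

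[16] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proceedings of the 30th International Conference on Machine Learning*, 2013, 71–79.

[17] I.-J. Wang, E.K.P. Chong and S.R. Kulkarni, Weighted averaging and stochastic approximation, *Mathematics of Control, Signals, and Systems*, **10** (1997), 41–60.
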